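\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}

\title{Recovering Heterogeneous Treatment Effects\\ Without Measuring the Effect Modifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unequal potential outcome variances reveal that a treatment effect is heterogeneous, even when no effect modifier was recorded. They do not reveal how large the heterogeneity is or how many patients are harmed. The obstacle is that variation due to the missing modifiers is mixed with noise of unknown distribution. We prove that two study arms generically suffice to separate the two. The noise may have any finite-variance law that is shared by the arms and independent of the modifiers. The modifiers may be continuous, dependent and of unknown number, and may act nonlinearly, provided that their contribution has lighter than Gaussian tails. We derive the sharp identified set for the distribution of the treatment effect given the missing modifiers. This set is a single distribution for a monotone modifier, for any finite number of subtypes with distinct prevalences, and for independent linear modifiers with suitably distinct laws. We then find the exact minimax rate under a quantitative version of the identifying condition. For bounded contributions it is $(\log\log n/\log n)^{1/2}$, and its exponent vanishes at Gaussian tails, where identification fails. Our estimator is double robust and attains this rate. It becomes root-$n$ consistent when there are finitely many subtypes, without being told their number.
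\end{abstract}

\section{Introduction}\label{sec:intro}

A parallel group study identifies the distribution of each potential outcome but not their joint distribution. Treatment effect heterogeneity is therefore usually studied through the conditional average treatment effect (CATE) given baseline covariates. This approach cannot find heterogeneity that is driven by variables nobody measured.

\citet{boileau2025} addressed this difficulty with the differential variance $\Psi=\sigma_1-\sigma_0$, where $\sigma_a$ is the standard deviation of the potential outcome under treatment $a$. A nonzero $\Psi$ refutes homogeneity, and $\Psi$ can be estimated efficiently without effect modifiers. They also describe what their approach leaves open. Heterogeneity can cancel out of $\Psi$, although they expect this to be rare, and $\Psi$ does not describe the direction of the effects. Their re-analysis of a cardiac arrest trial shows why this matters. They found a small but significant $\Psi$ and judged the heterogeneity unlikely to be actionable. That judgment calls for an upper bound on heterogeneity, whereas $|\Psi|$ is a lower bound. The variances alone allow the effect's standard deviation to be as large as $\sigma_1+\sigma_0$ \citep{galanter2024}.

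The two classical routes from the arms' outcome distributions to the effect distribution each fix the answer to one question in advance: how much of the outcome variation is unrelated to the effect? Rank invariance ties all of it to a single variable that also determines the effect. The independent gains assumption declares all of the control arm's variation to be unrelated to the effect \citep{heckman1997,hashimoto2026}. The two can give very different answers. Latent class methods avoid this choice, but they need further data, such as several proxies of the class or covariates from which it can be learned \citep{mazaheri2025,saha2026,lan2026}.

We show that the two outcome distributions can answer this question themselves. Noise shared by the arms cancels from the ratio of their characteristic functions. In the complex plane, the zeros of this ratio belong to the modifiers' contribution under treatment, and its poles belong to their contribution under control. Unless a zero lands exactly on a pole, both contributions can be reconstructed. Our main technical result determines how stable this reconstruction is, and with it the minimax rate of estimation.

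Section~\ref{sec:problem} states the model and the identification results. Section~\ref{sec:inference} presents the stability theorem, the estimator and its rates. Section~\ref{sec:examples} works through two examples, and Section~\ref{sec:discussion} discusses earlier work and limitations. Proofs are in the appendix.

\section{Problem Formulation}\label{sec:problem}

\subsection{The Hidden Effect Distribution}

Let the full data be independent copies of $X=(W,V,A,Y^{(0)},Y^{(1)})$. Here $W$ holds the measured baseline covariates and may be empty, $A\in\{0,1\}$ is the treatment, and $Y^{(0)},Y^{(1)}$ are the potential outcomes. The vector $V$ holds the effect modifiers and any prognostic variables that depend on them. Neither $V$ nor its dimension is known. We write
\[
Y^{(a)}=f^{(a)}(V)+\epsilon^{(a)},\qquad \tau=f^{(1)}(V)-f^{(0)}(V).
\]
Let $m_a=\E[Y^{(a)}]$, and let $\gamma=m_1-m_0$ be the average treatment effect. We call $S_a=f^{(a)}(V)-m_a$ the \emph{systematic part} of arm $a$. Its law is $\mu_a$ and its characteristic function is $\phi_a$. We make three assumptions.

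\begin{enumerate}
\item[(A1)] \emph{Common noise.} Each $\epsilon^{(a)}$ is independent of $V$. Both have the same unknown law $H$, with mean zero, finite variance $\sigma_\epsilon^2$ and characteristic function $h$.
\item[(A2)] \emph{Light tails.} For some $B<\infty$ and $\kappa\in[1,2)$, we have $\E[e^{\lambda S_a}]\le\exp(|B\lambda|^\kappa)$ for all real $\lambda$ and both $a$.
\item[(A3)] \emph{No exact cancellation.} The entire functions $\phi_0$ and $\phi_1$ have no common zero in $\mathbb{C}$.
\end{enumerate}

Under (A1), $\tau$ is the CATE that would be reported if $V$ were measured. Our target is its law, the \emph{hidden effect distribution}. It determines the share of patients for whom each treatment is better in expectation, and the gain $\E[\tau_+]-\gamma_+$ from assigning treatment according to $V$. The joint law of the two noise terms is unrestricted. If they are equal, $\tau$ is the individual treatment effect.

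Assumption (A1) is a distributional strengthening of the premise of \citet{boileau2025} that purely prognostic variation affects both arms alike. Additive prognostic factors that are independent of $V$ are part of the noise, which may be skewed, heavy-tailed or discrete. Assumption (A2) concerns only the systematic parts. It holds with $\kappa=1$ when they are bounded, and with $\kappa=p/(p-1)$ when their tails are $O(e^{-c|x|^p})$ for some $p>2$.

Assumption (A3) resembles faithfulness in causal discovery. The next result gives a precise sense in which cancellations are rare: whatever the shapes of the systematic parts, (A3) fails only at exceptional values of their relative scale.

\begin{proposition}\label{prop:generic}
Let $\mu_0,\mu_1$ satisfy (A2).
\begin{enumerate}
\item[(i)] For all but countably many $s>0$, the pair $(S_0,sS_1)$ satisfies (A3).
\item[(ii)] Suppose that each $\mu_a$ is a finite mixture of point masses and uniform laws. Then for almost every $s>0$ there is a $\Gamma<\infty$ such that $|\phi_0(z)|+|\phi_1(sz)|\ge e^{-\Gamma|z|}$ on $\mathbb{C}$.
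\end{enumerate}
\end{proposition}

\subsection{Causal Identifiability}

We observe independent copies of $O=(W,A,Y)$. Throughout, we assume consistency ($Y=Y^{(A)}$), positivity, and exchangeability ($A\perp\!\!\!\perp Y^{(a)}\mid W$). These identify the law of each $Y^{(a)}$, and hence
\begin{equation}\label{eq:factor}
\Phi_a(t)=\E\big[e^{it(Y^{(a)}-m_a)}\big]=\phi_a(t)h(t),\qquad t\in\mathbb{R}.
\end{equation}
These are two equations in three unknown functions. They nevertheless determine all three.

\begin{theorem}\label{thm:id}
\textbf{Separation of Modifiers from Noise:} Under (A1)--(A3), the restriction of $\Phi_1/\Phi_0$ to a neighborhood of the origin extends uniquely to a meromorphic function on $\mathbb{C}$. Let $\mathcal{Z}_1$ be its zeros and $\mathcal{Z}_0$ its poles, counted with multiplicity. Then
\begin{equation}\label{eq:hadamard}
\phi_a(z)=\prod_{w\in\mathcal{Z}_a}\Big(1-\frac zw\Big)e^{z/w},
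\qquad
\varsigma_a^2:=\Var[S_a]=\sum_{w\in\mathcal{Z}_a}w^{-2}.
\end{equation}
The laws $\mu_0$, $\mu_1$ and $H$ are therefore identified. The hidden effect distributions compatible with (A1)--(A3) and the two potential outcome laws are exactly
\[
\mathcal{I}=\big\{\mathrm{Law}(\gamma+S_1'-S_0'):\ S_0'\sim\mu_0,\ S_1'\sim\mu_1\big\}.
\]
\end{theorem}

The variance contrast $\sigma_1^2-\sigma_0^2$ is the difference of the two sums in \eqref{eq:hadamard}. Theorem~\ref{thm:id} identifies each sum separately. Since $\sigma_a^2=\varsigma_a^2+\sigma_\epsilon^2$, both of the usual bounds tighten:
\[
|\Psi|\le|\varsigma_1-\varsigma_0|\le\sqrt{\Var[\tau]}\le\varsigma_1+\varsigma_0\le\sigma_1+\sigma_0 .
\]
The inner bounds do not depend on the noise. As $\sigma_\epsilon$ grows, the outer bounds tend to $0$ and $\infty$.

The restriction $\kappa<2$ is sharp. Take $V\sim N(0,1)$, $S_a=(\sigma_a^2-v)^{1/2}V$ and $H=N(0,v)$. Then (A1) and (A3) hold, and (A2) holds with $\kappa=2$. Yet every $v\in[0,\min_a\sigma_a^2]$ gives the same potential outcome laws.

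It remains to determine how the two systematic parts are coupled. This is possible under each of four common descriptions of a missing modifier.

\begin{corollary}\label{cor:point}
Under (A1)--(A3), the hidden effect distribution is point identified in each of the following models.
\begin{enumerate}
\item[(a)] \emph{A monotone modifier.} $V$ is scalar, and $f^{(0)}$ and $f^{(1)}$ are nondecreasing.
\item[(b)] \emph{Subtypes.} $V$ takes an unknown finite number of values with distinct probabilities, and each $f^{(a)}$ is one-to-one.
\item[(c)] \emph{Linear modifiers.} $S_a=\sum_jb_{aj}V_j$ with $b_{0j}\ne b_{1j}$, for an unknown finite number of independent, centered $V_j$ with tails as in (A2). No line through the origin contains two zeros, counted with multiplicity, of the product of their characteristic functions.
\item[(d)] \emph{A mismeasured modifier.} $V$ is scalar, $W$ contains a binary variable $Z$, and each $\epsilon^{(a)}$ is independent of $(V,Z)$. The unknown functions $f^{(0)}$, $f^{(1)}$ and $\pi(v)=\Prob[Z=1\mid V=v]$ are one-to-one.
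\end{enumerate}
\end{corollary}

Model (a) has the two classical assumptions as its extremes. Rank invariance is the case $\epsilon^{(a)}=0$, and independent gains is the case $S_0=0$ with $\epsilon^{(0)}=\epsilon^{(1)}$. Subject to (A2) and (A3), the data determine where between them the population lies. In model (c), a binary modifier with prevalence $p$ has zeros at $(2k+1)\pi+i\,\mathrm{logit}(p)$ for $k\in\mathbb{Z}$. The condition on lines thus holds for any number of binary modifiers and almost all prevalences.

\section{Inference in a Nonparametric Model}\label{sec:inference}

\subsection{Stability of the Separation}

Uniform guarantees require a quantitative form of (A3). Choose the outcome's units so that $B=1$, and fix $\kappa\in[1,2)$ and $\Gamma\ge2$. Let $\mathcal{C}$ be the set of pairs $\mu=(\mu_0,\mu_1)$ of centered laws such that
\begin{equation}\label{eq:class}
\int e^{\lambda x}\,d\mu_a(x)\le e^{|\lambda|^\kappa}\quad(\lambda\in\mathbb{R}),
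\qquad
|\phi_0(z)|+|\phi_1(z)|\ge e^{-\Gamma|z|^\kappa}\quad(z\in\mathbb{C}).
\end{equation}
The second condition is the strong coprimeness condition of \citet{hormander1967}. It holds automatically when $S_0=0$, and Proposition~\ref{prop:generic}(ii) shows that it is generic among discrete and histogram laws. No smoothness is imposed on $\mu_a$ or $H$.

Let $\bar\sigma$ be a known upper bound on $\sigma_\epsilon$, and put $t_0=1/\bar\sigma$. Then $|h(t)|\ge1-\bar\sigma^2t^2/2\ge1/2$ on $[-t_0,t_0]$. We write $\|\cdot\|$ for the $L^2$ norm on this interval and $d_1$ for the $1$-Wasserstein distance. Define
\[
\omega(\delta)=\Big(\frac{\log\log(1/\delta)}{\log(1/\delta)}\Big)^{1/\kappa-1/2},\qquad r_n=\omega(1/n).
\]

\begin{theorem}\label{thm:stab}
\textbf{Stability:} There are $C,\delta_0>0$, depending only on $(\kappa,\Gamma,t_0)$, with the following property. Let $\mu,\nu\in\mathcal{C}$ have characteristic functions $\phi_a$ and $\psi_a$. If $\|\phi_1\psi_0-\phi_0\psi_1\|\le\delta$ for some $\delta\in(0,\delta_0]$, then for both $a$,
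\[
d_1(\mu_a,\nu_a)\le C\omega(\delta),\qquad
\Big|\int x^2\,d(\mu_a-\nu_a)\Big|\le C\omega(\delta)^2 .
\]
\end{theorem}

Taking both $\nu_a$ to be the point mass at zero gives the converse that is needed to conclude that heterogeneity is small.

\begin{corollary}\label{cor:converse}
If (A1) holds, $\mu\in\mathcal{C}$, and $\|\Phi_1-\Phi_0\|\le\delta\le\delta_0/2$, then $\sqrt{\Var[\tau]}\le C'\omega(\delta)$, where $C'$ depends only on $(\kappa,\Gamma,t_0)$.
\end{corollary}

\subsection{Estimators}

Regard $U=(Y,\ t\mapsto e^{itY})$ as an element of the Hilbert space $\mathbb{R}\times L^2[-t_0,t_0]$. Let $\bar Q(W,a)=\E[U\mid W,A=a]$ and $g(a\mid W)=\Prob[A=a\mid W]$. Let $\bar Q_n$ and $g_n$ be estimators, cross-fitted over a fixed number of folds \citep{chernozhukov2018}. The one-step estimator of the mean and characteristic function of $Y^{(a)}$ is
\[
(m_{n,a},\Xi_{n,a})=\frac1n\sum_{j=1}^n\Big[\bar Q_n(W_j,a)+\frac{I(A_j=a)}{g_n(a\mid W_j)}\big\{U_j-\bar Q_n(W_j,a)\big\}\Big].
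\]
By a \emph{balanced trial} we mean a randomized trial with $n$ patients per arm and no covariates. There we use the mean of $U$ in each arm instead. In either case, set $\Phi_{n,a}(t)=e^{-itm_{n,a}}\Xi_{n,a}(t)$.

By \eqref{eq:factor}, the true pair satisfies $\Phi_1\phi_0=\Phi_0\phi_1$, an equation free of the noise law. For a candidate $\nu\in\mathcal{C}$, we therefore define
\[
M_n(\nu)=\|\Phi_{n,1}\psi_0-\Phi_{n,0}\psi_1\|.
\]
Fix $\beta\in(0,1/2)$, and call $\nu$ \emph{feasible} if $M_n(\nu)\le n^{-\beta}$. Among the feasible pairs, keep those with the fewest support points in total, allowing this number to be infinite. Let $\hat\mu$ be a measurable minimizer of $M_n$ among them. If no pair is feasible, let both components of $\hat\mu$ be point masses at zero.

Plugging $\hat\mu$ and $\hat\gamma=m_{n,1}-m_{n,0}$ into Theorem~\ref{thm:id} gives an estimator $\hat{\mathcal{I}}$ of the identified set. Let $F_\tau$ be the element of $\mathcal{I}$ in which $S_0'$ and $S_1'$ are comonotone, and let $\hat F_\tau$ be its plug-in estimator. In model (a), $F_\tau$ is the hidden effect distribution. We write $d_{\mathrm H}$ for the Hausdorff distance induced by $d_1$, and $\hat\varsigma_a^2$ for the variance of $\hat\mu_a$.

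\subsection{Asymptotic Properties}

In this subsection we assume (A1), $\sigma_\epsilon\le\bar\sigma$ and $\mu\in\mathcal{C}$. We also assume that $g$ and $g_n$ are bounded away from zero. Nuisance errors are measured in the $L^2$ norm $\|\cdot\|_2$ over the law of $W$, for each arm and fold.

\begin{theorem}\label{thm:dr}
\textbf{Double Robustness:} If $\|\bar Q_n-\bar Q\|_2=O_P(1)$ and $\|g_n-g\|_2\|\bar Q_n-\bar Q\|_2=o_P(n^{-\beta})$, then
\[
d_{\mathrm H}(\hat{\mathcal{I}},\mathcal{I})=O_P(r_n),\qquad
d_1(\hat F_\tau,F_\tau)=O_P(r_n),\qquad
\hat\varsigma_a^2-\varsigma_a^2=O_P(r_n^2).
\]
\end{theorem}

Since $\beta$ may be chosen arbitrarily small, a slow polynomial rate for either nuisance estimator is enough. The next result shows that no procedure does better, even in a randomized trial.

\begin{theorem}\label{thm:minimax}
\textbf{Minimax Rates:} In a balanced trial,
\[
\inf\sup\E\big[d_{\mathrm H}(\tilde{\mathcal{I}},\mathcal{I})\big]\asymp r_n,\qquad
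\inf\sup\E\big[d_1(\tilde F_\tau,F_\tau)\big]\asymp r_n,\qquad
\inf\sup\E\big|\tilde\varsigma_a^2-\varsigma_a^2\big|\asymp r_n^2 .
\]
The infima are over all estimators, and the suprema are over $\mu\in\mathcal{C}$ and noise laws with $\sigma_\epsilon\le\bar\sigma$. The estimators of the previous subsection attain these rates.
\end{theorem}

For bounded systematic parts and known sub-exponential noise, the minimax rate of Wasserstein deconvolution is $\log\log n/\log n$ \citep{rigollet2019}. With unknown noise and two arms, the rate is the square root of this. That is a slow worst case. Two familiar situations are much more favorable.

\begin{theorem}\label{thm:rootn}
\textbf{Root-$n$ Estimation:}
\begin{enumerate}
\item[(i)] Suppose that $\mu_0$ and $\mu_1$ have finite supports, both nuisance estimators are consistent, and the product of their errors is $o_P(n^{-1/2})$. Then each $\hat\mu_a$ has the correct number of atoms with probability tending to one, and its atoms and masses are root-$n$ consistent. After one Gauss--Newton step on $M_n^2$, they are asymptotically linear and jointly normal. In model (b), the same holds for the prevalence and the treatment effect of every subtype.
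\item[(ii)] In a balanced trial, suppose that $S_a=b_aV$ for a nondegenerate scalar $V$ of unknown law, with $b_0,b_1>0$. Put $r=b_1/b_0$. Suppose that $H$ has all exponential moments, and that each zero $w$ of $\phi_0$ of least modulus is simple with $h(w)h(w/r)\ne0$. Then $r$ and
\[
\Var[\tau]=\frac{r-1}{r+1}\,(\sigma_1^2-\sigma_0^2)
\]
can be estimated with error $O_P(n^{-1/2})$.
\end{enumerate}
\end{theorem}

Part (ii) covers the usual linear interaction model with the modifier omitted. It supplies the factor that converts the variance contrast into the variance of the effect. Both parts describe a fixed population, so they do not conflict with Theorem~\ref{thm:minimax}.

\section{Examples}\label{sec:examples}

In the third simulation study of \citet{boileau2025}, a fair binary modifier produces effects of $-2$ and $2$. The potential outcome variances are $\sigma_0^2=4$ and $\sigma_1^2=8$, which place the effect's standard deviation between $0.83$ and $4.83$. The ratio $\Phi_1/\Phi_0$ is $\cos(2t)$. It has no poles, so Theorem~\ref{thm:id} gives $S_0=0$. The set $\mathcal{I}$ then contains only the true law, with mass $1/2$ at each of $\pm2$. No covariate and no coupling assumption is used.

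For an example with $\Psi=0$, let $V$ be Bernoulli with mean $p\ne1/2$, and let $S_1=-S_0=V-p$. The ratio has its zeros on the line $\operatorname{Im}z=\mathrm{logit}(p)$ and its poles on the line $\operatorname{Im}z=-\mathrm{logit}(p)$. The variances cancel, but (A3) holds. Corollary~\ref{cor:point}(b) recovers both subtypes and their effects, $\gamma+2(1-p)$ and $\gamma-2p$, for every noise law.

\section{Discussion}\label{sec:discussion}

Comparing outcome dispersion across arms has a long history as a check for interaction \citep{cox1984}. \citet{ding2019} and \citet{galanter2024} bound the variance of the effect, and \citet{boileau2025} provide efficient tests. We have shown that, when the noise is common to the arms, the same two distributions generically identify the noise and both systematic parts. In several natural models they identify the entire hidden effect distribution.

The argument borrows from two literatures. The equation $\Phi_1\phi_0=\Phi_0\phi_1$ and the requirement of no common zeros come from the blind identification of finite filters in signal processing \citep{xu1995}. \citet{gassiat2022} showed that deconvolution with unknown noise is possible for signals with lighter than Gaussian tails. We follow them in using Hadamard's theorem and in extrapolating characteristic functions from a neighborhood of the origin. Their result requires dependent coordinates observed jointly on each unit, which potential outcomes never are. In a related direction, \citet{kitamura2018} identify mixtures of regressions with any finite number of components and unknown component-specific noise laws by varying a continuous covariate. To our knowledge, the identification of the hidden effect distribution from two arms, the stability theorem and the matching rates are new.

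The results have limits. Assumption (A1) excludes treatments that change the noise law and noise whose law depends on $V$. Assumption (A3) is generic, but a symmetry can violate it, as in the second example with $p=1/2$. That population cannot be distinguished from a homogeneous one. Theorem~\ref{thm:minimax} shows that fully nonparametric recovery needs very large samples, so applications will generally depend on structure like that in Theorem~\ref{thm:rootn}. Finally, $\hat\mu$ is defined by a nonconvex problem, and we have not studied its computation or its finite-sample performance.

\appendix

\section{Proofs}

Positive constants $c$ and $C$ may change from line to line. Under (A2), each $\phi_a$ is entire and satisfies $|\phi_a(z)|\le\exp(|B\operatorname{Im}z|^\kappa)$, $\phi_a(0)=1$ and $\phi_a'(0)=0$.

\subsection{Proposition~\ref{prop:generic}}

\begin{proof}
(i) A common zero requires $s=w'/w$ for a zero $w$ of $\phi_0$ and a zero $w'$ of $\phi_1$. There are countably many such ratios.

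(ii) Let $\mathcal{Z}_a$ be the zero set of $\phi_a$. The function $F(z)=z\phi_a(z)$ is a finite sum of exponentials with polynomial coefficients. It therefore lies in the solution space $\mathcal{E}$ of a constant-coefficient linear differential equation, of order $d$ say. Fix a norm on $\mathcal{E}$. Translation by $z$ acts on $\mathcal{E}$ as a matrix exponential, so $\|F(z+\cdot)\|_{\mathcal{E}}\ge ce^{-C|z|}$.

Every $G\in\mathcal{E}$ of norm one satisfies $|G(0)|\ge c\min\{1,\mathrm{dist}(0,G^{-1}(0))\}^d$. Otherwise there is a sequence $G_k$ along which the ratio of the two sides tends to zero, and we may assume $G_k\to G\ne0$. The limit vanishes at $0$ to some order $j<d$. By Hurwitz's theorem, $G_k(z)=U_k(z)\prod_{l\le j}(z-w_{kl})$ with $w_{kl}\to0$ and $|U_k(0)|\ge c$. This contradicts the choice of $G_k$. Applying the inequality to the translates of $F$ gives
\begin{equation}\label{eq:loj}
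|\phi_a(z)|\ge ce^{-C|z|}\min\{1,\mathrm{dist}(z,\mathcal{Z}_a)\}^d,\qquad|z|\ge1 .
\end{equation}

By Jensen's formula, $\phi_a$ has $O(R)$ zeros of modulus at most $R$. Restrict $s$ to a compact subinterval of $(0,\infty)$. For $w\in\mathcal{Z}_0$ and $w'\in\mathcal{Z}_1$, the set of $s$ with $|sw-w'|\le|w|^{-2}$ has measure at most $2|w|^{-3}$. It is empty unless $|w'|\le C|w|$. These measures sum to at most $C\sum_w|w|^{-2}<\infty$.

By the Borel--Cantelli lemma and (i), almost every $s$ satisfies $|sw-w'|\ge c_s|w|^{-2}$ for all pairs. Every large $z$ is then at distance at least $c_s'|z|^{-2}$ from $\mathcal{Z}_0$ or from $\mathcal{Z}_1/s$. So \eqref{eq:loj} proves the claim for large $|z|$. On a bounded set, $|\phi_0(z)|+|\phi_1(sz)|$ is bounded away from zero, and it exceeds one near the origin. Enlarging $\Gamma$ covers this set.
\end{proof}

\subsection{Theorem~\ref{thm:id}}

\begin{proof}
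Since $h$ is continuous and $h(0)=1$, we have $\Phi_1/\Phi_0=\phi_1/\phi_0$ near the origin. The right side is meromorphic, and the extension is unique by the identity theorem. By (A3), its zeros are those of $\phi_1$ and its poles are the zeros of $\phi_0$, with the same multiplicities.

The order of $\phi_a$ is at most $\kappa<2$. Hadamard's theorem gives $\sum_w|w|^{-2}<\infty$ and
\[
\phi_a(z)=e^{c_0+c_1z}\prod_{w\in\mathcal{Z}_a}(1-z/w)e^{z/w}.
\]
The conditions $\phi_a(0)=1$ and $\phi_a'(0)=0$ remove the prefactor. Comparing the coefficients of $z^2$ in $\log\phi_a$ gives the variance formula. The function $h$ equals $\Phi_0/\phi_0$ outside a discrete set, so it is determined by continuity.

The law of $\tau$ lies in $\mathcal{I}$. Conversely, take any coupling $(S_0',S_1')$ of $\mu_0$ and $\mu_1$. Let $V=(S_0',S_1')$ and $f^{(a)}(V)=m_a+S_a'$, and add independent noise with law $H$. This model satisfies (A1)--(A3) and has the same potential outcome laws.
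\end{proof}

\subsection{Corollary~\ref{cor:point}}

\begin{proof}
(a) The pair $(S_0,S_1)$ is comonotone, so its marginals determine its law.

(b) Each subtype contributes one atom to each $\mu_a$, with mass equal to its prevalence. The prevalences are distinct, so pairing atoms of equal mass recovers the joint law.

(c) Let $w$ be a zero of the characteristic function of $V_j$, and let $\ell=\mathbb{R}w$. The only zero of $\phi_a$ on $\ell$ is $w_{a\ell}=w/b_{aj}$. If $b_{aj}=0$ there is none, and we set $1/w_{a\ell}=0$. At least one of $b_{0j},b_{1j}$ is nonzero, so these lines are exactly those meeting $\mathcal{Z}_0\cup\mathcal{Z}_1$. The numbers
\[
x_\ell=1/w_{1\ell}-1/w_{0\ell}=(b_{1j}-b_{0j})/w
\]
are thus identified. Independence and the Hadamard factorization for each $V_j$ give
\[
\E\big[e^{it(\tau-\gamma)}\big]=\prod_\ell(1-tx_\ell)e^{tx_\ell}.
\]

(d) Exchangeability identifies $\E[Ze^{it(Y^{(a)}-m_a)}]=h(t)\,\E[Ze^{itS_a}]$. The last factor is entire, and it is known near the origin because $h$ is. Hence the law of $(S_a,Z)$ is identified. Since $f^{(a)}$ is one-to-one, $\Prob[Z=1\mid S_a]=\pi(V)$. The law of $(S_a,\pi(V))$ is therefore identified for each $a$. Since $\pi$ is one-to-one, both $S_0$ and $S_1$ are functions of $\pi(V)$. Their joint law follows.
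\end{proof}

\subsection{Theorem~\ref{thm:stab}}

\begin{proof}
Let $D=\phi_1\psi_0-\phi_0\psi_1$. We show that $D$ is small on a large disc, and deduce that $\psi_a$ is close there to $\rho\phi_a$ for a single zero-free function $\rho$. We then show that $\rho$ varies slowly.

We use the corona theorem with polynomial bounds \citep[Chapter~VIII]{carleson1962,garnett2007}. It provides absolute constants $C_*,c_*\ge1$ with the following property. If $F_0,F_1$ are analytic on an open disc, $|F_a|\le1$, and $|F_0|+|F_1|\ge\eta$ with $\eta\in(0,1]$, then there are analytic $u_0,u_1$ on the disc with $u_0F_0+u_1F_1=1$ and $|u_a|\le C_*\eta^{-c_*}$.

Fix $b>0$ with $1800b\le\log2$ and $c_*(1+\Gamma)b\le1/4$. Put
\[
L=\Big\lfloor\frac{\log(1/\delta)}{4\log\log(1/\delta)}\Big\rfloor,\qquad R=(bL)^{1/\kappa},\qquad T=R/\sqrt L .
\]
Then $1/T\asymp\omega(\delta)$, $R\le L$ and $\delta\le L^{-4L}$. We take $\delta_0$ small, so that $L$, $R$ and $T$ are large.

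\emph{Step 1: $|D|\le e^{-L}$ on $|z|\le R$.} On the circle of radius $30R$ we have $|D|\le2\exp\{2(30R)^\kappa\}\le2^{L+1}$. Let $P$ be the Taylor polynomial of $D$ of degree $L$. Cauchy's estimates give
\begin{equation}\label{eq:taylor}
|D(z)-P(z)|\le2^{L+1}\sum_{j>L}\Big(\frac{|z|}{30R}\Big)^j\le\Big(\frac{|z|}{15R}\Big)^L,\qquad|z|\le R .
\end{equation}
By Laplace's integral formula, the $j$th Legendre polynomial is bounded by $(3x)^j$ on the disc of radius $x\ge1$. Expand $P$ in Legendre polynomials on $[-t_0,t_0]$. The Cauchy--Schwarz inequality and \eqref{eq:taylor} give
\[
\max_{|z|\le R}|P|\le(L+1)\Big(\frac{3R}{t_0}\Big)^L\frac{\|P\|}{\sqrt{2t_0}}
\le(L+1)\Big(\frac{3R}{t_0}\Big)^L\Big\{\frac{\delta}{\sqrt{2t_0}}+\Big(\frac{t_0}{15R}\Big)^L\Big\}.
\]
The right side is at most $(L+1)(CL^{-2L}+5^{-L})$. Using \eqref{eq:taylor} again proves the claim.

\emph{Step 2: a zero-free common factor.} On $|z|<R$ we have $|\phi_a|\le e^{bL}$ and $|\phi_0|+|\phi_1|\ge e^{-\Gamma bL}$. Apply the corona theorem to $e^{-bL}\phi_a$. After rescaling, we obtain analytic $u_a$ with $u_0\phi_0+u_1\phi_1=1$ and $|u_a|\le C_*e^{L/4}\le e^{L/2}$. Define
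\[
\rho=u_0\psi_0+u_1\psi_1,\qquad E_a=\psi_a-\rho\phi_a .
\]
Then $E_0=u_1D$ and $E_1=-u_0D$, so $|E_a|\le e^{-L/2}$ on the disc. At a zero of $\rho$ we would have $|\psi_0|+|\psi_1|\le2e^{-L/2}<e^{-\Gamma bL}$, contradicting $\nu\in\mathcal{C}$. Hence $\rho=e^q$ for an analytic function $q(z)=\sum_jq_jz^j$ on $|z|<R$.

\emph{Step 3: $|\rho|\le C$ on $|z|\le3T$.} All four laws are centered, so $\rho(0)=1-E_a(0)$ and $\rho'(0)=-E_a'(0)$. We can therefore choose the branch of $q$ so that $|q_0|+|q_1|\le Ce^{-L/2}$.

Let $F$ be either $\phi_0$ or $\rho\phi_0=\psi_0-E_0$. Then $|F|\le2e^{bL}$ on the disc and $|F(0)|\ge1/2$. Write $\langle\cdot\rangle$ for the average over the circle $|z|=R/2$. Jensen's formula gives
\[
\big\langle\big|\log|F|\big|\big\rangle\le2\big\langle\log^+|F|\big\rangle-\log|F(0)|\le CL .
\]
Since $\operatorname{Re}q=\log|\rho\phi_0|-\log|\phi_0|$, it follows that $\langle|\operatorname{Re}q|\rangle\le CL$. For $j\ge1$, the $j$th Fourier coefficient of $\operatorname{Re}q$ on this circle is $q_j(R/2)^j/2$. Thus $|q_j|\le CL(2/R)^j$. For $|z|\le3T$ we obtain
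\[
|q(z)|\le CTe^{-L/2}+CL\sum_{j\ge2}(6/\sqrt L)^j\le C .
\]

\emph{Step 4: variances.} Differentiating $\psi_a=\rho\phi_a+E_a$ twice gives
\[
\psi_a''(0)-\phi_a''(0)=\rho''(0)-E_a(0)\phi_a''(0)+E_a''(0).
\]
Step 3 and Cauchy's estimate give $|\rho''(0)|\le C/T^2$. The other two terms are $O(e^{-L/2})$.

\emph{Step 5: Wasserstein distances.} Let $k$ be the probability density proportional to $\{\sin(x/4)/x\}^4$. It has a finite first moment, and its characteristic function $\chi$ is continuously differentiable and supported on $[-1,1]$. Convolution with $Tk(T\cdot)$ moves any law by at most $C/T$ in $d_1$. It therefore suffices to compare the smoothed versions of $\mu_a$ and $\nu_a$.

Their distance is the $L^1$ norm of the difference of their distribution functions. Up to a constant of modulus one, this difference has Fourier transform
\[
\chi(t/T)\frac{\psi_a(t)-\phi_a(t)}t=J_1(t)\phi_a(t)+J_2(t),
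\]
where
\[
J_1(t)=\chi(t/T)\frac{\rho(t)-\rho(0)}t,\qquad
J_2(t)=\chi(t/T)\frac{E_a(t)-E_a(0)\phi_a(t)}t .
\]
By Cauchy--Schwarz and Plancherel, a compactly supported $C^1$ function $J$ is the Fourier transform of a function of $L^1$ norm at most $C(\|J\|_{L^2(\mathbb{R})}\|J'\|_{L^2(\mathbb{R})})^{1/2}$.

Step 3 gives $|J_1|\le C/T$ and $|J_1'|\le C/T^2$ on $[-T,T]$, so this bound is $C/T$ for $J_1$. Multiplication by $\phi_a$ corresponds to convolution with a probability measure and does not increase the $L^1$ norm. The numerator in $J_2$ is analytic, vanishes at the origin, and is $O(e^{-L/2})$ within distance one of $[-T,T]$. Hence $|J_2|+|J_2'|\le Ce^{-L/2}$, and $J_2$ contributes at most $C\sqrt Te^{-L/2}$. In total, $d_1(\mu_a,\nu_a)\le C/T$.
\end{proof}

\subsection{Theorem~\ref{thm:dr}}

\begin{proof}
The exponential moment bounds make $\mathcal{C}$ tight. They also imply that weak convergence in $\mathcal{C}$ entails convergence in $d_1$ and locally uniform convergence of characteristic functions on $\mathbb{C}$. The conditions \eqref{eq:class} pass to limits, so $\mathcal{C}$ is compact. Since $M_n$ is continuous and the number of support points is lower semicontinuous, $\hat\mu$ exists.

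Condition on the training folds. The bias of $(m_{n,a},\Xi_{n,a})$ on a given fold is $\E[(g/g_n-1)(\bar Q-\bar Q_n)]$, whose norm is at most $C\|g_n-g\|_2\|\bar Q_n-\bar Q\|_2$. Its total variance is $O_P(1/n)$. Therefore
\[
\Delta_n:=\|\Phi_{n,0}-\Phi_0\|+\|\Phi_{n,1}-\Phi_1\|=o_P(n^{-\beta}),\qquad\hat\gamma-\gamma=o_P(n^{-\beta}).
\]
For every $\nu\in\mathcal{C}$, the triangle inequality gives
\begin{equation}\label{eq:contrast}
\big|M_n(\nu)-\|h(\phi_1\psi_0-\phi_0\psi_1)\|\big|\le\Delta_n .
\end{equation}
When $\Delta_n\le n^{-\beta}$, the true pair is feasible. Since $|h|\ge1/2$, every feasible pair then has $\|\phi_1\psi_0-\phi_0\psi_1\|\le4n^{-\beta}$. Theorem~\ref{thm:stab} yields $d_1(\hat\mu_a,\mu_a)\le Cr_n$ and $|\hat\varsigma_a^2-\varsigma_a^2|\le Cr_n^2$.

Finally, both $d_{\mathrm H}(\hat{\mathcal{I}},\mathcal{I})$ and $d_1(\hat F_\tau,F_\tau)$ are at most $|\hat\gamma-\gamma|+\sum_ad_1(\hat\mu_a,\mu_a)$. For the first, transport each coordinate of a given coupling optimally to its new marginal. For the second, use that $d_1$ is the $L^1$ distance between quantile functions.
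\end{proof}

\subsection{Theorem~\ref{thm:minimax}}

\begin{proof}
\emph{Upper bounds.} The outcome variances are uniformly bounded, so $\E[\Delta_n^2]+\E[(\hat\gamma-\gamma)^2]\le C/n$. Hence $\Prob[\Delta_n>n^{-\beta}]\le Cn^{2\beta-1}=o(r_n^2)$. Variances and $d_1$ distances are bounded on $\mathcal{C}$, so the preceding proof gives the three risk bounds.

\emph{Two populations.} Let $N$ be a large multiple of four. Put $\alpha=N^{-1/\kappa}/4$ and $s=\alpha\sqrt N$. Let $G$ be $\alpha$ times a sum of $N$ independent random signs. It has variance $s^2$ and characteristic function $\cos^N(\alpha z)$. Conditionally on the product of the signs being one, its characteristic function is $\cos^N(\alpha z)+\sin^N(\alpha z)$, and its mean and variance are unchanged.

Let $\epsilon$ be an independent centered Gaussian variable with standard deviation $\sigma=\bar\sigma/2$. The first population has noise $G+\epsilon$, and
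\[
\phi_0(z)=1,\qquad\phi_1(z)=\cos(z/2).
\]
The second has noise $\epsilon$, and
\[
\psi_0(z)=\cos^N(\alpha z),\qquad
\psi_1(z)=\cos(z/2)\cos^N(\alpha z)+\tfrac12e^{iz/2}\sin^N(\alpha z).
\]
Thus $\nu_1$ is an equal mixture of the law of $G-1/2$ and the conditioned law of $G+1/2$. In both populations we take $m_0=m_1=0$ and couple the systematic parts comonotonically. Both noise variances are at most $\bar\sigma^2$ for large $N$.

\emph{Both pairs lie in $\mathcal{C}$.} We have $\log\cosh x\le\min(|x|,x^2)\le|x|^\kappa$. This gives the moment condition for $\mu_0$, $\mu_1$ and $\nu_0$. The moment generating function of $\nu_1$ is at most
\[
\cosh(\lambda/2)\{\cosh^N(\alpha\lambda)+\sinh^N(\alpha\lambda)\}
\le\cosh(\lambda/2)\cosh^{N/2}(2\alpha\lambda)\le\exp\big(\tfrac32|\lambda/2|^\kappa\big)\le e^{|\lambda|^\kappa}.
\]
The second condition in \eqref{eq:class} is immediate for $\mu$. For $\nu$, first let $|z|^\kappa\le N$. Then $|\alpha z|\le1/4$, so $|\psi_0(z)|\ge\exp(-N|\alpha z|^2)\ge e^{-|z|^\kappa}$. Now let $|z|^\kappa>N$. The identity
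\[
\sin^N(\alpha z)=2e^{-iz/2}\{\psi_1(z)-\cos(z/2)\psi_0(z)\}
\]
shows that $|\sin(\alpha z)|^N$ and $|\cos(\alpha z)|^N$ are both at most $2e^{|z|}(|\psi_0|+|\psi_1|)$. One of them is at least $2^{-N/2}$, because $\sin^2+\cos^2=1$. Hence $|\psi_0|+|\psi_1|\ge e^{-N-|z|}\ge e^{-2|z|^\kappa}$.

\emph{The populations are hard to distinguish.} Their control arms have the same law. Let $\varphi$ be the density of $\epsilon$, and let $\nabla F(y)=\{F(y+\alpha)-F(y-\alpha)\}/2$. The treated densities differ by a translate of $\frac12\nabla^N\varphi$. Using the $L^2$ norm of the Hermite polynomials,
\[
\int|\nabla^N\varphi|\le\alpha^N\int|\varphi^{(N)}|\le(\alpha/\sigma)^N\sqrt{N!}\le(s/\sigma)^N .
\]
Since $s=N^{1/2-1/\kappa}/4$, we can choose $N\asymp\log n/\log\log n$ so that this is at most $1/n$. The total variation distance between the two trials is then at most $1/2$, and $s\asymp r_n$.

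\emph{Their targets are far apart.} The values of $\varsigma_a^2$ differ by $s^2$. In the first population, $\mathcal{I}$ contains only $F_\tau$, under which $\E|\tau|=1/2$.

In the second population, the comonotone coupling minimizes $\E|S_1-S_0|$, so any other coupling gives an upper bound on $\E|\tau|$. Let $\xi$ be the sign of $G$, with ties broken by a fair coin. Set $S_0=G$ and $S_1=\xi/2+G'$. Given $(G,\xi)$, the variable $G'$ has the law of $G$ if $\xi=-1$ and the conditioned law if $\xi=1$. Apply the inequality $|1/2-x|\le1/2-x+x^2$ with $x=|G|-\xi G'$ to get
\[
\E|S_1-S_0|\le\tfrac12-\E|G|+2s^2 .
\]
H\"older's inequality and $\E[G^4]\le3s^4$ give $\E|G|\ge s/\sqrt3$. For large $N$, the two values of $\E|\tau|$ thus differ by at least $s/2$. The absolute value is $1$-Lipschitz, so the two laws $F_\tau$ are at least $s/2$ apart, and so are the two sets $\mathcal{I}$. Le Cam's two-point inequality gives the three lower bounds.
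\end{proof}

\subsection{Theorem~\ref{thm:rootn}}

\begin{proof}
(i) Under the stated conditions, the bias in the proof of Theorem~\ref{thm:dr} is $o_P(n^{-1/2})$. The estimated summand also converges in mean square to the summand with the true nuisance parameters. Hence $(m_{n,a},\Xi_{n,a})$ is asymptotically linear in the Hilbert space. By the delta method, so is $\Phi_{n,a}$. In particular, $\Delta_n=O_P(n^{-1/2})$.

With probability tending to one, $\mu$ is feasible, so $\hat\mu$ has no more support points than $\mu$. By consistency, $\hat\mu_a$ has a support point near each atom of $\mu_a$. The numbers of atoms therefore agree, and the atoms and masses converge.

Let $\theta$ be smooth local coordinates for centered pairs with these numbers of atoms, and let $\theta_0$ be the true value. Put $K(\theta)=\Phi_1\psi_0^\theta-\Phi_0\psi_1^\theta$, regarded as an element of the real Hilbert space $L^2[-t_0,t_0]$. We claim that its derivative $\dot K$ at $\theta_0$ is injective.

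A tangent direction changes $\phi_a$ by
\[
\dot\phi_a(z)=\sum_j(\dot p_{aj}+izp_{aj}\dot x_{aj})e^{izx_{aj}},
\]
where $x_{aj}$ and $p_{aj}$ are the atoms and masses. If the direction lies in the kernel of $\dot K$, then $\phi_1\dot\phi_0=\phi_0\dot\phi_1$ on $[-t_0,t_0]$ and hence on $\mathbb{C}$. By \eqref{eq:class}, the function $F=\dot\phi_0/\phi_0=\dot\phi_1/\phi_1$ is entire and of finite order. Outside a horizontal strip, the term of the smallest or largest atom dominates $\phi_0$, so $|F(z)|\le C(1+|z|)$ there. The Phragm\'en--Lindel\"of principle extends this bound to the strip. Thus $F$ is affine. The total mass and the mean are held fixed, so $F(0)=F'(0)=0$. It follows that $\dot\phi_0=\dot\phi_1=0$. The functions $e^{izx_{aj}}$ and $ze^{izx_{aj}}$ are linearly independent for each $a$, so the direction is zero.

Injectivity, consistency, \eqref{eq:contrast} and $M_n(\hat\mu)\le M_n(\mu)$ now give $c|\hat\theta-\theta_0|\le\|K(\hat\theta)\|\le2\Delta_n$ with probability tending to one. Let $K_n$ be the empirical version of $K$, and let $\dot K_n$ be its derivative at $\hat\theta$. The Gauss--Newton update is $\tilde\theta=\hat\theta-(\dot K_n^*\dot K_n)^{-1}\dot K_n^*K_n(\hat\theta)$. A Taylor expansion yields
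\[
\tilde\theta-\theta_0=-(\dot K^*\dot K)^{-1}\dot K^*\big\{(\Phi_{n,1}-\Phi_1)\phi_0-(\Phi_{n,0}-\Phi_0)\phi_1\big\}+O_P(1/n).
\]
This is asymptotically linear, jointly with $\hat\gamma$. In model (b), sorting each arm's atoms by mass pairs them correctly with probability tending to one. Each subtype effect is $\gamma$ plus the difference of two paired atoms.

(ii) The formula follows from $\Var[\tau]=(b_1-b_0)^2\Var[V]$ and $\sigma_1^2-\sigma_0^2=(b_1^2-b_0^2)\Var[V]$. The sample variances are root-$n$ consistent, so it remains to estimate $r$.

The pilot estimator $\hat r=\hat\varsigma_1/\hat\varsigma_0$ is consistent. Since $\varsigma_0>0$, the function $\phi_0$ has a zero by \eqref{eq:hadamard}. Let $\hat w$ be a zero of least modulus of the characteristic function of $\hat\mu_0$. By Hurwitz's theorem, its distance to the finite set of least-modulus zeros of $\phi_0$ tends to zero in probability.

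For each $w$ in that set, put $w_0=w$ and $w_1=w/r$. The characteristic function $\Xi_a$ of $Y^{(a)}$ is entire and has a simple zero at $w_a$. The empirical characteristic function $\Xi_{n,a}$ converges to $\Xi_a$ locally uniformly on $\mathbb{C}$, and $\Xi_{n,a}(w_a)=O_P(n^{-1/2})$. With probability tending to one, $\Xi_{n,a}$ therefore has exactly one zero in a small fixed neighborhood of $w_a$, and this zero is $w_a+O_P(n^{-1/2})$.

Let $\tilde w_0$ be the zero of $\Xi_{n,0}$ nearest to $\hat w$, and let $\tilde w_1$ be the zero of $\Xi_{n,1}$ nearest to $\hat w/\hat r$. Then $|\tilde w_0/\tilde w_1|=r+O_P(n^{-1/2})$.
\end{proof}

\end{document}
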